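\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}

\begin{document}
\title{A short proof of double robustness for partially adaptive treatment strategies, with a corrected pseudo-outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partially adaptive treatment strategy bases each decision on a chosen part of the patient's history. Talbot, Moodie and Diorio (2021) estimated such strategies with dynamic weighted ordinary least squares (dWOLS) or G-estimation, and stated that their four estimators are double robust for any number of time-points. We give one short proof for all four. It rests on a single identity: when the treatment model is correct, the estimating equations for the blip are implied by those for the treatment-free component. The original statement needs a correction, however. In a two time-point example where every model is correct, the original estimators converge to $+1$ while the true effect is $-1$. We prove double robustness for any number of time-points after correcting the pseudo-outcome, which leaves the single time-point estimators unchanged. We also give a necessary and sufficient condition for the original estimators to be consistent. These results assume finitely many treatments, linear outcome models with correct blips (hierarchical for dWOLS), and standard causal and regularity conditions. For the corrected estimators, treatments that tie for optimality after the first time-point must also have equal effects given the full history.
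\end{abstract}

\section{Introduction}

In precision medicine, treatment is chosen in light of what is known about the patient. An adaptive treatment strategy (ATS) formalizes this as a sequence of decision rules (Murphy, 2003; Robins, 2004). Two common ways of estimating the best rules are G-estimation (Robins, 2004) and dynamic weighted ordinary least squares (dWOLS; Wallace and Moodie, 2015). Both split the mean outcome into a treatment-free component and a treatment effect, called the blip, and both also use a model for the treatment. They are double robust: given a correct blip model, one correct model among the other two suffices for consistency.

A clinician may wish to tailor on only some of the effect modifiers. This gives a partially adaptive treatment strategy (PATS); see van der Laan and Luedtke (2015) for related rules. Talbot, Moodie and Diorio (2021), henceforth TMD, proposed to estimate the blip given the full history and then average out the variables not used for tailoring. Their main result (their Section~3.4) is that the resulting estimators are double robust. For inverse probability weights, they appeal to Kang and Schafer (2007) and Robins et al (2007). For overlap weights, they solve the normal equations explicitly. An induction then passes to earlier time-points, and the G-estimators are presented by analogy. All our references are to the arXiv version of TMD; we have not examined the later journal version.

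The double robustness of dWOLS at one time-point is well established (Wallace and Moodie, 2015; Schulz and Moodie, 2021; see Nadi and Wallace, 2025, for a review), and its proof continues to be adapted to new settings (Bagmar and Shen, 2026). The closest argument to ours that we know is that of Jiang, Wallace and Thompson (2022). For a binary treatment, they subtract the two blocks of estimating equations and use the difference to fix the treatment-free coefficient. For G-estimation, the orthogonality that we use goes back to Robins, Mark and Newey (1992).

In this paper, we give a self-contained proof that treats all balancing weights, G-estimation and both of TMD's averaging methods together, for linear outcome models and finitely many treatments. We cannot prove TMD's statement as printed, because it is false when there are two or more time-points. We instead prove it for every number of time-points with a corrected pseudo-outcome, under usual regularity conditions and a condition on ties. The correction is the blip-adjusted outcome of Robins (2004), taken with respect to the PATS. The same proof determines exactly when the original estimators are consistent. Section~\ref{s:notation} sets out the notation and reviews the two estimation methods. Section~\ref{s:PATS} contains the theorem and its proof, and Section~\ref{s:example} the counterexample. We close with a discussion in Section~\ref{s:discussion}.

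\section{Notation and review of dWOLS and G-estimation}\label{s:notation}

\subsection{Notation}

We observe $n$ independent copies of $(X_1,A_1,\ldots,X_K,A_K,Y)$. Here $X_j$ holds the covariates at time $j$, the treatment $A_j$ takes values in a finite set of integers containing $0$, and large values of the outcome $Y$ are desirable. Overbars denote the past and underbars the future, so the history at time $j$ is $H_j=(\bar A_{j-1},\bar X_j)$. A superscript $\bar a$ marks a counterfactual, and $X_j^{\bar a}$ depends on $\bar a$ only through $\bar a_{j-1}$. The causal assumptions are the usual ones:
\begin{itemize}
\item[(A.1)] \textit{Consistency}: $Y=Y^{\bar a}$ when $\bar A_K=\bar a$, and $X_j=X_j^{\bar a}$ when $\bar A_{j-1}=\bar a_{j-1}$.
\item[(A.2)] \textit{Sequential exchangeability}: for each $\bar a$ and $j$, $(Y^{\bar a},\underline X_{j+1}^{\bar a})$ is independent of $A_j$ given $H_j$.
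\item[(A.3)] \textit{Positivity}: $P(A_j=a\mid H_j)>0$ almost surely, for each $a$ and $j$.
\end{itemize}

Fix decision rules $d_j=d_j(H_j)$. Let $Y_j(a)$ be the outcome of a patient who keeps the observed treatments before time $j$, receives $a$ at time $j$, and follows the rules afterwards. Put $Q_j(a)=\E[Y_j(a)\mid H_j]$. Here and below, dependence on the history is left implicit. Assumptions A.1 and A.2 give
\begin{equation}\label{eq:causal}
Y_K(A_K)=Y,\qquad Y_{j-1}(A_{j-1})=Y_j(d_j),\qquad \E[Y_j(a)\mid A_j,H_j]=Q_j(a).
\end{equation}
For the last equality, write $Y_j(a)$ as the sum over $\bar a$ of $Y^{\bar a}$ times the indicator that $\bar a$ is the treatment sequence just described. That indicator is a function of $(H_j,\underline X^{\bar a}_{j+1})$, so A.2 applies to each term. As there are finitely many treatments, $a$ may be replaced in this equality by any function of $(A_j,H_j)$.

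The blip of the strategy is $Q_j(a)-Q_j(0)$. Choosing each $d_j$ to maximize it, for $j=K,\ldots,1$, gives the optimal ATS, whose blips we denote by $\gamma_j(a)$.

We write $\Pn$ for the sample mean and $\|F\|_n^2=\Pn|F|^2$. The notation $\hat F\approx F$ means that $\E|F|^2<\infty$ and $\|\hat F-F\|_n\pto0$. By the Cauchy--Schwarz inequality and the law of large numbers,
\begin{equation}\label{eq:lln}
\hat F\approx F\ \text{ and }\ \hat G\approx G\quad\Longrightarrow\quad \Pn[\hat F\hat G^\top]\pto\E[FG^\top].
\end{equation}
Hence the solution of a linear system with such coefficients converges to the solution of the limiting system, provided the latter is nonsingular.

\subsection{Estimation at one time-point}

Drop the subscript $j$. The treatment-free component $Q(0)$ is modeled as $T^\top\beta$ and the blip as $Z(a)^\top\psi$, where $T$ and $Z(a)$ are vectors of functions of $H$ and $Z(0)=0$. Given a response $\hat U$, both methods solve
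\begin{equation}\label{eq:fit}
\Pn\big[\hat V\{\hat U-T^\top\beta-Z(A)^\top\psi\}\big]=0.
\end{equation}
The vector $\hat V$ is computed from the fitted treatment model. Its limit $V$ stacks two blocks, $V^\beta$ and $V^\psi$.
\begin{itemize}
\item For \textit{dWOLS}, $V^\beta=wT$ and $V^\psi=wZ(A)$, with weights $w=w(A,H)>0$. The outcome model is required to be hierarchical, that is, $Z(a)=C_aT$ for constant matrices $C_a$. The treatment model is called correct if the weights make $A$ independent of $H$, that is, $w(a,H)P(A=a\mid H)=\rho_a\E[w\mid H]$ for constants $\rho_a$. Inverse probability and overlap weights built from the true propensity score have this property.
\item For \textit{G-estimation}, $V^\beta=T$ (so we set $w=1$) and $V^\psi=S-s(H)$, where $S=S(A,H)$ is a chosen vector of the same length as $\psi$. The treatment model is called correct if $s(H)=\E[S\mid H]$.
\end{itemize}
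In either case, a correct treatment model yields a constant matrix $C$ such that
\begin{equation}\label{eq:key}
\E[V^\psi\mid H]=C\,\E[V^\beta\mid H].
\end{equation}
For G-estimation, take $C=0$. For dWOLS, $\E[wZ(A)\mid H]=\sum_a\rho_a\E[w\mid H]\,C_aT$, so take $C=\sum_a\rho_aC_a$.

Identity (\ref{eq:key}) is the reason for double robustness. An error in the treatment-free component is a function of $H$. The first block of equations makes this error orthogonal to $V^\beta$, and (\ref{eq:key}) then makes it orthogonal to $V^\psi$ too.

\section{Estimation of partially adaptive treatment strategies}\label{s:PATS}

Let $H_j^*$ be the subvector of $H_j$ used for tailoring. No relation between these subvectors at different times is required. Following TMD (their Equation~2), define for $j=K,\ldots,1$
\[
\gamma_j^\dagger(a)=Q_j(a)-Q_j(0),\qquad \gamma_j^*(a)=\E[\gamma_j^\dagger(a)\mid H_j^*],\qquad d_j=\underset{a}{\operatorname{argmax}}\ \gamma_j^*(a),
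\]
where $Q_j$ refers to the rules $d_{j+1},\ldots,d_K$ already defined, and the smallest maximizer is taken. From now on $d$ is this optimal PATS, and the target is $\gamma_j^*$.

\subsection{Nonparametric identification}

Define pseudo-outcomes by
\begin{equation}\label{eq:U}
U_K=Y,\qquad U_{j-1}=U_j+\gamma_j^\dagger(d_j)-\gamma_j^\dagger(A_j).
\end{equation}
We claim that, for every $j$,
\begin{equation}\label{eq:id}
\E[U_j\mid A_j,H_j]=Q_j(A_j).
\end{equation}
For $j=K$ this follows from (\ref{eq:causal}). If it holds at $j$, then (\ref{eq:U}) and (\ref{eq:causal}) give
\[
\E[U_{j-1}\mid A_j,H_j]=Q_j(d_j)=\E[Y_{j-1}(A_{j-1})\mid A_j,H_j].
\]
Conditioning on $(A_{j-1},H_{j-1})$, which is part of $H_j$, and using (\ref{eq:causal}) again proves the claim at $j-1$. With A.3, equation (\ref{eq:id}) identifies $\gamma_j^\dagger$, $\gamma_j^*$ and $d_j$ recursively.

\subsection{Estimators}

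Model $\gamma_j^\dagger(a)$ as $Z_j(a)^\top\psi_j^\dagger$ and $\gamma_j^*(a)$ as $Z_j^*(a)^\top\psi_j^*$, where $Z_j^*(a)$ is a function of $H_j^*$ and $Z_j^*(0)=0$. Hats on blips denote fitted values. Starting from $\hat U_K=Y$, carry out three steps for $j=K,\ldots,1$.
\begin{enumerate}
\item Solve (\ref{eq:fit}) with response $\hat U_j$, by dWOLS or G-estimation, to obtain $\hat\psi_j^\dagger$.
\item Obtain $\hat\psi_j^*$ from the least squares equations
\begin{equation}\label{eq:avg}
\Pn\sum_a Z_j^*(a)\{\hat R_j(a)^\top\hat\psi_j^\dagger-Z_j^*(a)^\top\psi\}=0.
\end{equation}
In TMD's ``CE'' method, $\hat R_j(a)=R_j(a)=Z_j(a)$. In their ``integrate'' method, $\hat R_j(a)$ estimates $R_j(a)=\E[Z_j(a)\mid H_j^*]$ by integration against an estimated conditional distribution. When the integrated blip already has the form of the PATS model, (\ref{eq:avg}) just reads off its coefficients.
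\item Let $\hat d_j$ maximize $\hat\gamma_j^*$. If $j\geq2$, set $\hat U_{j-1}=\hat U_j+\hat\gamma_j^\dagger(\hat d_j)-\hat\gamma_j^\dagger(A_j)$.
\end{enumerate}
We call these four procedures the \textit{corrected} estimators. TMD's \textit{original} estimators differ only in the response used in Step~1, which is the fitted version of
\[
\tilde Y_j=Y+\sum_{k>j}\{\gamma_k^*(d_k)-\gamma_k(A_k)\}.
\]
This requires the ATS blips $\gamma_k$ to be estimated as well. The two versions coincide at $j=K$, and in particular when $K=1$.

\subsection{Double robustness}

We use the following conditions at each time-point $j$.
\begin{itemize}
\item[(B.1)] \textit{Blips}: the models for $\gamma_j^\dagger$ and $\gamma_j^*$ are correct.
\item[(B.2)] \textit{One model out of two}: either the treatment model is correct, or $Q_j(0)=T_j^\top\beta_j$ for some $\beta_j$. Which of the two holds may depend on $j$.
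\item[(B.3)] \textit{Regularity}: $Y^{\bar a}$, $T_j$, $Z_j(a)$ and $Z_j^*(a)$ have finite second moments, $\hat V_j\approx V_j$, $\hat R_j(a)\approx R_j(a)$, and the matrices
\[
M_j=\E\big[V_j\,(T_j^\top,Z_j(A_j)^\top)\big],\qquad N_j=\E\sum_aZ_j^*(a)Z_j^*(a)^\top
\]
are nonsingular.
\item[(B.4)] \textit{Ties}: if $j\geq2$, then almost surely all maximizers of $\gamma_j^*$ have the same value of $\gamma_j^\dagger$.
\end{itemize}
Conditions B.1 and B.2 are those of TMD, and B.3 spells out regularity that they leave implicit. Condition B.4 holds if the optimal treatment is unique, and also if $H_j^*=H_j$. Without it, the target itself can depend on how ties are broken (see Appendix~A).

To describe the original estimators, let
\[
B_j=\E[\tilde Y_j\mid A_j,H_j]-Q_j(A_j),\qquad b_j=N_j^{-1}\,\E\Big[\sum_aZ_j^*(a)Z_j(a)^\top\Big]\delta_j,
\]
where $\delta_j$ is the $\psi$-block of $M_j^{-1}\E[V_jB_j]$. TMD's argument asserts that $B_j=0$ for all $j$. This is always true for $j=K$.

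\begin{theorem}
Let $K\geq1$, and assume A.1--A.3 and B.1--B.3. The following hold for dWOLS and G-estimation, with either averaging method.
\begin{itemize}
\item[(a)] Under B.4, the corrected estimators satisfy $\hat\psi_j^\dagger\pto\psi_j^\dagger$ and $\hat\psi_j^*\pto\psi_j^*$ for every $j$.
\item[(b)] Suppose, as TMD do, that the later ATS blips are estimated consistently: $\hat\gamma_k(a)\approx\gamma_k(a)$ for all $a$ and $k\geq2$. If $b_k=0$ for all $k>j$, the original estimator satisfies $\hat\psi_j^*\pto\psi_j^*+b_j$. Hence the original estimators are consistent at all time-points if and only if all $b_j$ vanish. In particular, they are consistent when all $B_j$ vanish, and always at $j=K$.
\end{itemize}
\end{theorem}

Part (a) with $H_j^*=H_j$ is the double robustness of ordinary dWOLS and G-estimation. It thus supplies the extra hypothesis of (b) whenever the ATS working models satisfy B.1--B.3.

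\begin{proof}
(a) We show that $\hat U_j\approx U_j$ implies both limits at time $j$ and, if $j\geq2$, that $\hat U_{j-1}\approx U_{j-1}$. Since $\hat U_K=U_K$, this suffices. We omit the subscript $j$ where possible.

\textit{Step 1.} By (\ref{eq:lln}), (\ref{eq:id}) and B.3, the solution of (\ref{eq:fit}) converges to the unique solution of
\[
\E\big[V\{Q(A)-T^\top\beta-Z(A)^\top\psi\}\big]=0.
\]
At $\psi=\psi^\dagger$ this system reads $\E[Vr]=0$, where $r=Q(0)-T^\top\beta$ is a function of $H$ alone. It is enough to find one $\beta$ that satisfies it. If the treatment-free model is correct, choose $\beta$ so that $r=0$. If the treatment model is correct, choose $\beta=\E[wTT^\top]^{-1}\E[wTQ(0)]$, so that $\E[V^\beta r]=0$. (The inverse exists, since a linear relation among the entries of $T$ would make $M$ singular.) Then (\ref{eq:key}) gives
\[
\E[V^\psi r]=C\,\E[V^\beta r]=0.
\]
In both cases $\hat\psi^\dagger\pto\psi^\dagger$.

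\textit{Step 2.} For both averaging methods, $\E[R(a)^\top\psi^\dagger\mid H^*]=\gamma^*(a)=Z^*(a)^\top\psi^*$. So $\psi^*$ solves the limit of (\ref{eq:avg}), whose matrix $N$ is nonsingular. By (\ref{eq:lln}), $\hat\psi^*\pto\psi^*$.

\textit{Step 3.} Let $j\geq2$ and $e=\max_a|\hat\gamma^*(a)-\gamma^*(a)|$. Then $e\approx0$ by Step~2, and $\gamma^*(d)-\gamma^*(\hat d)\leq2e$ because $\hat d$ maximizes $\hat\gamma^*$. For $c\geq0$, put
\[
\eta_c=\max_a\big[\,|\gamma^\dagger(a)-\gamma^\dagger(d)|-c\{\gamma^*(d)-\gamma^*(a)\}\big].
\]
We have $0\leq\eta_c\leq\eta_0$ and $\E\eta_0^2<\infty$. By B.4, $\eta_c\to0$ almost surely as $c\to\infty$, so $\E\eta_c^2\to0$. For each fixed $c$,
\[
\|\gamma^\dagger(\hat d)-\gamma^\dagger(d)\|_n\leq\|\eta_c\|_n+2c\|e\|_n\pto(\E\eta_c^2)^{1/2}.
\]
Hence $\gamma^\dagger(\hat d)\approx\gamma^\dagger(d)$. Together with Step~1, this shows that all three terms on the right of
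\[
\hat U_{j-1}-U_{j-1}=(\hat U_j-U_j)+\{Z(\hat d)-Z(A)\}^\top(\hat\psi^\dagger-\psi^\dagger)+\{\gamma^\dagger(\hat d)-\gamma^\dagger(d)\}
\]
are $\approx0$.

(b) Suppose that $\hat\psi_k^*\pto\psi_k^*$ for all $k>j$. Since $\hat\gamma_k^*(\hat d_k)=\max_a\hat\gamma_k^*(a)$ and the maximum is Lipschitz, the fitted response is $\approx\tilde Y_j$, with or without ties. The limiting system of Step~1 now has $Q(A)+B$ in place of $Q(A)$. By linearity, Steps 1 and 2 give $\hat\psi_j^\dagger\pto\psi_j^\dagger+\delta_j$ and $\hat\psi_j^*\pto\psi_j^*+b_j$. Backward induction gives the first assertion. If some $b_j$ is nonzero, the estimator at the largest such $j$ is therefore inconsistent.
\end{proof}

\section{Counterexample}\label{s:example}

\subsection{Scenario}

We show that $b_j$ can be nonzero when all models are correct. Take $K=2$ and a single covariate $X_1\sim Bernoulli(1/2)$. Let $P(A_1=1\mid X_1)=1/4+X_1/2$, and let $A_2\sim Bernoulli(1/2)$ be independent of $(X_1,A_1)$. With independent standard normal noise $\varepsilon$, put
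\[
Y^{a_1,a_2}=-a_1+a_2(1+4X_1)+\varepsilon.
\]
The first decision is not tailored, and the second is tailored on $H_2^*=A_1$. We use saturated treatment models, $S=Z(A)$ for G-estimation, the empirical conditional distribution for integration, and
\begin{gather*}
T_2=(1,X_1,A_1)^\top,\qquad Z_2(a)=a(1,X_1)^\top,\qquad Z_2^*(a)=a(1,A_1)^\top,\\
T_1=(1,X_1)^\top,\qquad Z_1(a)=Z_1^*(a)=a.
\end{gather*}

\subsection{Results}

Since $\E[X_1\mid A_1]=1/4+A_1/2$, we have
\[
\gamma_2(a)=\gamma_2^\dagger(a)=a(1+4X_1),\qquad\gamma_2^*(a)=a(2+2A_1),\qquad d_2=1.
\]
It follows that $Q_1(a)=1+4X_1-a$ and $\gamma_1(a)=\gamma_1^\dagger(a)=\gamma_1^*(a)=-a$. Also $Q_2(0)=-A_1$. Thus every treatment, treatment-free and blip model is correct, and A.1--A.3 and B.1--B.4 hold. The two pseudo-outcomes are
\[
U_1=1+4X_1-A_1+\varepsilon,\qquad\tilde Y_1=2+A_1+\varepsilon.
\]
Both have means that lie in the first-stage regression model. The corrected estimators of $\psi_1^*=-1$ therefore converge to $-1$, while all four original estimators converge to $+1$. The latter recommend the harmful first treatment with probability tending to one.

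The error lies in the fourth line of the two time-point identification display in TMD's Section~3.1. There, an expectation given $H_2^*$ is inserted inside an expectation given $(A_1,H_1)$. The tower property justifies this when $(A_1,H_1)$ is a function of $H_2^*$, but not in general. For $K=2$, the term that is lost is
\[
B_1=\E[\gamma_2^*(d_2)-\gamma_2^\dagger(d_2)\mid A_1,H_1],
\]
which equals $1+2A_1-4X_1$ in our example. Appendix~B shows that it vanishes in TMD's two time-point simulations with a correct treatment model.

\section{Discussion}\label{s:discussion}

The double robustness of all four estimators comes from identity (\ref{eq:key}). Once it is available, one checks that the true blip parameter solves the limiting equations. No formula for the estimator is needed, and there is no separate calculation for each weight, treatment arm or estimation method. The remaining steps use only conditional expectations and the law of large numbers.

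The correction also simplifies the method, since the ATS blips no longer have to be modeled or estimated. The strategy that results still uses only the tailoring variables. The other effect modifiers serve during estimation to predict what that strategy would do for each patient. Analyses with a single time-point, including TMD's breast cancer application, are unaffected by the correction.

Our results concern consistency under linear outcome models and finitely many treatments. We have not treated nonlinear blip models, continuous doses or confidence intervals. Inference near ties deserves further study, because the corrected pseudo-outcome can be discontinuous in $\hat\psi_j^*$.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bagmar, M.S.H. and Shen, H. (2026). Doubly robust weighted regression for causal inference under confounder missingness. arXiv:2604.20630.

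Jiang, C., Wallace, M. and Thompson, M. (2022). Doubly-robust dynamic treatment regimen estimation for binary outcomes. arXiv:2203.08269.

Kang, J.D.Y. and Schafer, J.L. (2007). Demystifying double robustness: a comparison of alternative strategies for estimating a population mean from incomplete data. \textit{Statistical Science} 22, 523--539.

Murphy, S.A. (2003). Optimal dynamic treatment regimes. \textit{Journal of the Royal Statistical Society, Series B} 65, 331--355.

Nadi, A.A. and Wallace, M. (2025). Recent advances in doubly-robust weighted ordinary least squares techniques for dynamic treatment regime estimation. arXiv:2501.18819.

Robins, J.M. (2004). Optimal structural nested models for optimal sequential decisions. In \textit{Proceedings of the Second Seattle Symposium in Biostatistics}, 189--326. Springer.

Robins, J.M., Mark, S.D. and Newey, W.K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \textit{Biometrics} 48, 479--495.

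Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: performance of double-robust estimators when ``inverse probability'' weights are highly variable. \textit{Statistical Science} 22, 544--559.

Schulz, J. and Moodie, E.E.M. (2021). Doubly robust estimation of optimal dosing strategies. \textit{Journal of the American Statistical Association} 116, 256--268.

Talbot, D., Moodie, E.E.M. and Diorio, C. (2021). Double robust estimation of partially adaptive treatment strategies. arXiv:2111.04844.

van der Laan, M.J. and Luedtke, A.R. (2015). Targeted learning of the mean outcome under an optimal dynamic treatment rule. \textit{Journal of Causal Inference} 3, 61--95.

Wallace, M.P. and Moodie, E.E.M. (2015). Doubly-robust dynamic treatment regimen estimation via weighted least squares. \textit{Biometrics} 71, 636--644.

\endgroup

\section*{Appendix A - Ties}

Let $A_1$ and $A_2$ be independent fair coins, with no tailoring variables and $Y^{a_1,a_2}=a_2(2a_1-1)$. Then $\gamma_2^*=0$, so both second treatments are optimal, yet $\gamma_1^*(1)=2d_2$. When B.4 fails, the target can thus depend on the convention for breaking ties.

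With our convention of taking the smallest maximizer, part (a) remains true without B.4 if the estimated rule is given a tolerance. At each time $j\geq2$, let $\hat d$ be the smallest $a$ with $\hat\gamma^*(a)\geq\max_{a'}\hat\gamma^*(a')-\tau_n$, where the constants $\tau_n>0$ satisfy $\tau_n\to0$ and $\|e\|_n/\tau_n\pto0$. Such a sequence exists at each step of the induction because $\|e\|_n\pto0$. Choosing it in practice requires a rate for $\hat\psi_j^*$.

Only the proof that $\gamma^\dagger(\hat d)\approx\gamma^\dagger(d)$ changes. Let $\Delta>0$ be the gap between the largest value of $\gamma^*$ and the next distinct value, with $\Delta=\infty$ if there is none. If $2e\leq\tau_n$ and $\Delta>2\tau_n$, the treatments within the tolerance are exactly the maximizers of $\gamma^*$, so $\hat d=d$. Hence, for every $c>0$,
\[
|\gamma^\dagger(\hat d)-\gamma^\dagger(d)|\leq\eta_0\,I(\Delta\leq2\tau_n)+2ce/\tau_n+\eta_0\,I(\eta_0>c).
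\]
The first term is $\approx0$ by dominated convergence and Markov's inequality, and the second by the choice of $\tau_n$. The empirical norm of the third converges to a limit that tends to $0$ as $c\to\infty$.

\section*{Appendix B - The original two time-point simulations}

In Scenarios 1 and 3 of TMD's Appendix~E, $\gamma_2^*(1)=-1/2+X_{21}-\E[X_{22}\mid X_{21}]$. Put $t=\operatorname{expit}(1)-1/2$. Their generating equations can be written as
\[
\E[A_1\mid H_1]=1/2+t(X_{11}+X_{12}-1),\qquad \E[X_{2l}\mid A_1,H_1]=1/2+t(X_{1l}+A_1-1),\quad l=1,2.
\]
So the binary variables $X_{21}$ and $X_{22}$, which are drawn independently given $(A_1,H_1)$, have mean $1/2$ and covariance $t^2(1+2t)/4$. To two decimals, this gives $\gamma_2^*(1)=-0.96+0.92X_{21}$, which is negative for both values of $X_{21}$. (The numerical blips reported there for the two time-points appear to be interchanged.) Therefore $d_2=0$ for everyone and $B_1=0$. By part (b) of the theorem, the original estimators are consistent in these scenarios, which could not have revealed the problem.

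\end{document}
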